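# Arbitrary bandwidth choice and the average coverage of confidence intervals in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise confidence intervals based on kernel smoothers whose bandwidth $\widehat h(x)\in[\underline h,\overline h]$ is chosen from the same data by an arbitrary rule, global or local. The design is fixed and regular. The errors are independent, with bounded third moments and variances bounded away from zero. We bound the squared distance of the standardized stochastic error from normality, integrated over $x$, by the usual Berry–Esseen term plus an expected weighted variation norm of $\widehat h$. The rule need not converge and need not be known. For global rules the additional term is of order $\overline h$, which cannot be improved.

For local rules there is a sharp threshold. Let the supremum plus the total variation of $\widehat h$ be at most $\kappa\in[\overline h,1]$, and let $\overline h\to0$, $n\underline h\to\infty$ and $\overline h/\underline h\to\infty$. Assume bounded fourth moments, a Lipschitz regression function and a negligible bias. Then the ordinary intervals have asymptotically correct coverage at most points, for all such rules, if and only if $\kappa\log\log(\overline h/\underline h)\to0$. If this product tends to infinity, the average coverage can tend to zero.

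*2020 Mathematics Subject Classification.* Primary 62G15; Secondary 62G08, 62G20.

*Key words and phrases.* Nonparametric regression, bandwidth choice, local bandwidths, confidence intervals, inference after selection, iterated logarithm.

## 1. Introduction

Consider the regression model

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with nonrandom design points in $[0,1]$ and independent centered errors. Their variances $v_i$ and their distributions may vary with $i$. Let $\widehat m_h(x)=\sum_iW_i(x,h)Y_i$ be a kernel estimator. A confidence interval for $m(x)$ is to be reported at each point of an interval $\mathcal X$. In practice the bandwidth is taken from the data and is then treated as if it were nonrandom. We ask when this is legitimate.

For nonrandom bandwidths the coverage accuracy is well understood, see Hall (1992) [7] and Calonico, Cattaneo and Farrell (2022) [2]. For random bandwidths there are two kinds of results.

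Results of the first kind require $\widehat h$ to be close to a nonrandom bandwidth. Asymptotic normality then follows from tightness arguments, as in Müller and Stadtmüller (1987) [14] and Li and Li (2010) [11]. Neumann (1993) [15] obtained rates for the coverage error under a particular global plug-in selector, by showing that the observations near $x$ have little influence on it. He preferred a global selector and, like Härdle and Bowman (1988) [6], regarded the merits of a local choice for confidence intervals as unclear. Imai and Nishiyama (2022) [9] derived Edgeworth expansions for density estimators with a global plug-in bandwidth. Such arguments need an analysis of each selector. They do not cover a bandwidth that fails to stabilize or that is chosen by eye.

Results of the second kind allow any selector and enlarge the interval. Armstrong and Kolesár (2018) [1] showed that protection at a given point, against all choices from $[\underline h,\overline h]$, requires a critical value of about $\sqrt{2\log\log(\overline h/\underline h)}$. At that point the coverage of the ordinary interval can tend to zero.

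We keep the ordinary interval and determine how much harm an arbitrary selector can do over the whole of $\mathcal X$. Let $\Delta(x)$ be the largest error of the normal approximation, over all intervals, for the standardized stochastic part of $\widehat m_{\widehat h(x)}(x)$. Suppose that the design and the weights are regular, that third moments are bounded and that the variances are bounded below. Theorem 3.1 states that for every selector and every $n$

$$(1.1)\qquad \int_{\mathcal X}\Delta(x)^2\,dx\le C\,E\left[\|\psi\circ\widehat h\|_{BV}+\int_{\mathcal X}\frac{dx}{n\widehat h(x)}\right].$$

Here $\|\cdot\|_{BV}$ is the supremum plus the total variation, and $\psi(h)$ is $h$ times an iterated logarithm. The right-hand side depends only on the graph of $\widehat h$, and not on the way in which this graph was obtained from the data.

Theorem 4.2 gives matching lower bounds and shows that the iterated logarithm is needed. For studentized intervals, under fourth moments, a Lipschitz function $m$ and a negligible bias, the two theorems give the threshold stated in the abstract (Corollary 4.1). In particular, a selector whose total variation tends to zero can still destroy the coverage at nearly all points.

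The assessment of pointwise intervals across the function goes back to Wahba (1983) [20] and Nychka (1988) [16], see also Hall and Horowitz (2013) [8]. There it serves to accommodate the bias. Einmahl and Mason (2005) [3] bound the size of the stochastic error uniformly in the bandwidth, and Lepski (2016) [10] bounds its $L_p$-norms over classes of bandwidth functions. These bounds do not identify its distribution. For the Lasso, Miolane and Montanari (2021) [13] control the empirical distribution of the coordinates uniformly in one global tuning parameter. The general idea that a choice carrying little information causes little selection bias appears in Russo and Zou (2020) [18].

The assumptions and the longer proofs are collected in the Appendix. The letters $c$ and $C$ denote positive constants that depend only on the constant $K$ of the assumptions and, in the lower bounds, on the length $|\mathcal X|$. Integrals without limits extend over $\mathcal X$.

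## 2. Bandwidth selectors and their cost

Fix a nonrandom range $1/n\le\underline h\le\overline h\le1$ and put

$$\Lambda=\log\big(e+\log(\overline h/\underline h)\big).$$

**Definition 2.1.** A *bandwidth function* is a right-continuous function $h:\mathcal X\to[\underline h,\overline h]$ of bounded variation. A *selector* is a random bandwidth function $\widehat h$, defined on the same probability space as the errors. It is *global* if its paths are constant.

No restriction is placed on the joint distribution of $\widehat h$ and the errors. A selector may use additional randomization, and it may use the true function $m$.

Choose any nonrandom reference bandwidth $h_*>0$ and let

$$\psi(h)=h\log\big(e+|\log(h/h_*)|\big).$$

The derivative of $\log\psi$ with respect to $\log h$ lies between $1/2$ and $3/2$. With $\|f\|_{BV}=\sup|f|+\operatorname{var}(f)$, where $\operatorname{var}$ denotes total variation, the *cost* of a bandwidth function is

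$$(2.1)\qquad \mathcal C(h)=\|\psi\circ h\|_{BV}+\int\frac{dx}{nh(x)} .$$

The second term is the integrated square of the Berry–Esseen bound for a nonrandom bandwidth. For $h_*=\overline h$ we have $\psi(h)\le\overline h$, and

$$(2.2)\qquad \|\psi\circ h\|_{BV}\le2\Lambda\|h\|_{BV}.$$

With this choice of $h_*$ the first term is easily bounded in the following cases.

- For a global selector it is at most $\overline h$.
- For a step function with $J$ pieces it is at most $J\overline h$. Both the levels and the break points may be chosen from the data.
- For a selector with Lipschitz constant $\kappa$ it is at most $2\Lambda(\overline h+\kappa)$. Raw local bandwidths are often smoothed before use, as in Fan and Gijbels (1995) [5]. A moving average of length $g$ of any function with values in $[\underline h,\overline h]$ has $\kappa\le\overline h/g$.

## 3. The distribution of the pivotal quantity

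Let $V(x,h)=\sum_iW_i(x,h)^2v_i$ and

$$Z(x,h)=V(x,h)^{-1/2}\sum_iW_i(x,h)\,\varepsilon_i .$$

We write $\Phi(B)$ for the standard normal probability of a set $B$, and $\mathcal B$ for the class of all intervals and their complements. For a selector $\widehat h$ define

$$\Delta(x)=\sup_{B\in\mathcal B}\big|P\big(Z(x,\widehat h(x))\in B\big)-\Phi(B)\big| .$$

This section needs no assumption on $m$. Assumption $(A_G)$ concerns the design and the first three moments. Assumption $(A_W)$ says that the weights are local, are Lipschitz in $x$ and $h$, and approximately reproduce linear functions.

The main step is an inequality that holds for all bandwidth functions at once.

**Proposition 3.1.** *Assume $(A_G)$ and $(A_W)$. Let $s:\mathcal X\to[0,\infty)$ be bounded and measurable, and let $x\mapsto B_x\in\mathcal B$ be measurable with countably many values, both nonrandom. There is a random variable $R\ge0$ with $ER\le\frac14\int s^2$ such that, simultaneously for all bandwidth functions $h$,*

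$$\int s(x)\Big[1\{Z(x,h(x))\in B_x\}-\Phi(B_x)\Big]dx\le\frac12\int s^2+R+C\,\mathcal C(h).$$

The proof cuts the graph of $h$ into pieces on which $\log h$ varies by at most one, and applies a bracketing argument on each piece. A bound for one point at a time is not sufficient for this, because it leads to a divergent entropy integral. Convergence is obtained from the fact that $Z$ is rarely close to a critical value at two separate points. The iterated logarithm in $\psi$ pays for specifying the scale of each piece.

**Theorem 3.1.** *Assume $(A_G)$ and $(A_W)$. For every selector $\widehat h$,*

(i) $\displaystyle\int\Delta(x)^2dx\le C\,E\,\mathcal C(\widehat h)$,

(ii) $\displaystyle E\left|\int\Big[1\{Z(x,\widehat h(x))\in B\}-\Phi(B)\Big]dx\right|\le C\big(E\,\mathcal C(\widehat h)\big)^{1/2}$ *for every $B\in\mathcal B$.*

*Proof.* The normal distribution has no atoms, so the supremum defining $\Delta(x)$ may be restricted to sets with rational or infinite endpoints. Since $\mathcal B$ is closed under complements, we can choose such sets $B_x$ measurably with

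$$P\big(Z(x,\widehat h(x))\in B_x\big)-\Phi(B_x)\ge\tfrac78\Delta(x).$$

Apply Proposition 3.1 with $s=\Delta$, insert $h=\widehat h$ and take expectations. This gives $\frac78\int\Delta^2\le\frac34\int\Delta^2+CE\,\mathcal C(\widehat h)$, which is (i).

For (ii) we may assume that $E\,\mathcal C(\widehat h)$ is finite. Apply the proposition to $B$ and to its complement with the constant $s=(E\,\mathcal C(\widehat h))^{1/2}$, divide by $s$ and take expectations. □

Part (ii) concerns the proportion of points covered in the sample actually observed. By part (i), every global selector satisfies

$$(3.1)\qquad \big|\{x\in\mathcal X:\Delta(x)>\epsilon\}\big|\le C\epsilon^{-2}\big(\overline h+(n\underline h)^{-1}\big).$$

If $n\underline h\,\overline h\ge1$, this is the length of at most $C\epsilon^{-2}$ windows of width $\overline h$, however large $n$ may be.

## 4. Coverage accuracy of the confidence intervals

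### 4.1. An upper bound for all selectors

Let $u$ be the $(1-\alpha/2)$-quantile of the standard normal distribution and define

$$\widehat V(x,h)=\sum_iW_i(x,h)^2\big(Y_i-\widehat m_h(x)\big)^2,\qquad I_h(x)=\Big[\widehat m_h(x)\pm u\,\widehat V(x,h)^{1/2}\Big].$$

The error in coverage probability is

$$e(x)=P\big(m(x)\in I_{\widehat h(x)}(x)\big)-(1-\alpha).$$

We denote the standardized bias by $b(x,h)=V(x,h)^{-1/2}\big(\sum_iW_i(x,h)m(x_i)-m(x)\big)$. Its size at the selected bandwidth is measured by

$$\beta(x)=\inf\big\{t>0:P\big(|b(x,\widehat h(x))|>t\big)\le t\big\}.$$

Finally, let $\gamma_n=\overline h+(n\underline h)^{-1/3}$. Assumption $(A_S)$ adds bounded fourth moments and a Lipschitz condition on $m$.

**Lemma 4.1.** *Assume $(A_G)$, $(A_W)$ and $(A_S)$. For every $x\in\mathcal X$,*

$$P\Big(\sup_{\underline h\le h\le\overline h}\big|(\widehat V(x,h)/V(x,h))^{1/2}-1\big|>C\gamma_n\Big)\le C\gamma_n .$$

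The event $m(x)\in I_h(x)$ is the event $|Z+b|\le u(\widehat V/V)^{1/2}$. With $r(x)=C(\beta(x)+\gamma_n)$ and $\widehat Z=Z(x,\widehat h(x))$ the lemma therefore gives

$$(4.1)\qquad P\big(|\widehat Z|\le u-r(x)\big)-r(x)\le P\big(m(x)\in I_{\widehat h(x)}(x)\big)\le P\big(|\widehat Z|\le u+r(x)\big)+r(x).$$

Hence $|e(x)|\le\Delta(x)+2r(x)$, and Theorem 3.1 yields the following result.

**Theorem 4.1.** *Assume $(A_G)$, $(A_W)$ and $(A_S)$. For every selector $\widehat h$,*

$$\int e(x)^2dx\le C\left(E\|\psi\circ\widehat h\|_{BV}+\int\beta(x)^2dx+\gamma_n^2\right).$$

### 4.2. Least favourable selectors

In this subsection $u$ is any number in $[1/K,K]$, possibly depending on $n$, and $\pi=\Phi([-u,u])$. For an interval $Q\subset\mathcal X$ put

$$\Pi(\widehat h,Q)=\frac1{|Q|}\int_QP\big(|Z(x,\widehat h(x))|\le u\big)\,dx .$$

**Theorem 4.2.** *Assume $(A_G)$ and $(A_W)$. There is a constant $C_0$ such that the following holds whenever $n\underline h\ge C_0$ and $\overline h/\underline h\ge C_0$.*

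(i) *For every interval $Q\subset\mathcal X$ with $|Q|\ge C_0\overline h$ there is a global selector with*

$$\Pi(\widehat h,Q)\le\pi-c\,(\overline h/|Q|)^{1/2}+C(n\underline h)^{-1/2}.$$

(ii) *For every $\kappa\ge\overline h$ there is a selector with $\|\widehat h\|_{BV}\le\kappa$ and*

$$\Pi(\widehat h,\mathcal X)\le\pi-c\min\{1,(\kappa\Lambda)^{1/2}\}+C(n\underline h)^{-1/2}.$$

(iii) *Let $n\underline h\to\infty$, $\kappa\le1$ and $\kappa\Lambda\to\infty$. Then there are selectors with $\Pi(\widehat h,\mathcal X)\to0$ whose Lipschitz constants and norms $\|\widehat h\|_{BV}$ are at most $\kappa$ for large $n$.*

The theorem holds for every admissible choice of error distributions. The selectors are functions of the errors, and thus, for given $m$, of the observations. For $m=0$ they are rules that search for stretches with many significant points.

Up to constants and the Berry–Esseen term, (i) and (ii) match Theorem 3.1 and (2.2). By (i), a global selector can produce an integrated squared error of order $\overline h$ on a few windows, or spread it over any longer interval. This is why the square is the appropriate power in (1.1).

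### 4.3. The threshold

**Corollary 4.1.** *Assume $(A_G)$, $(A_W)$ and $(A_S)$ with $K$, $\mathcal X$ and $\alpha$ fixed. Let $\overline h\to0$, $n\underline h\to\infty$, $\overline h/\underline h\ge C_0$ and $\sup_{x,h}|b(x,h)|\to0$. For $\kappa=\kappa_n\in[\overline h,1]$ let $\mathcal S_n$ be the class of all selectors with $\|\widehat h\|_{BV}\le\kappa$. Then*

$$\sup_{\widehat h\in\mathcal S_n}\int|e(x)|\,dx\to0\qquad\text{if and only if}\qquad\kappa\Lambda\to0 .$$

*If $\kappa\Lambda\to\infty$, then*

$$\inf_{\widehat h\in\mathcal S_n}\int P\big(m(x)\in I_{\widehat h(x)}(x)\big)\,dx\to0 .$$

*Proof.* Sufficiency follows from Theorem 4.1 and (2.2). For the other assertions, note that (4.1) holds with a constant $r_n\to0$ in place of $r(x)$, the same for all selectors. Apply parts (ii) and (iii) of Theorem 4.2 with $u+r_n$ in place of $u$. □

## 5. Discussion

1) Take a Gasser–Müller estimator with a fourth-order kernel, $m\in C^4[0,1]$, bounded fourth moments and the range $[n^{-1/5}/C_0,\,n^{-1/5}]$. This corresponds to bias correction at a bandwidth tuned for a second-order kernel. Here $\sup|b|+\gamma_n=O(n^{-1/5})$. By Theorems 4.1 and 4.2 and by (4.1), the largest root mean square coverage error over all global selectors is of exact order $n^{-1/10}$. A local selector $n^{-1/5}\widehat c(x)$ in this range gives correct coverage at most points whenever $E\operatorname{var}(\widehat c)=o(n^{1/5})$. The factor $\widehat c$ need not estimate anything.

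2) Our bounds are integrated over $x$. By [1], no such bound holds for all selectors at a prescribed point. If one point is of special interest and may have guided the choice, one should use the enlarged critical values of [1] or leave out its neighborhood as in the argument of [15]. The faster rates that [15] obtains at a fixed point for particular selectors are not implied by our results.

3) Undersmoothing reduces the selection effect as well as the bias. Given any positive raw local bandwidth $\widetilde h$, put $\widehat h(x)=\kappa\inf_y\{\widetilde h(y)+|x-y|\}$, and suppose that its values lie in $[\underline h,\overline h]$. Then $\widehat h\le\kappa\widetilde h$, and $\widehat h$ has Lipschitz constant $\kappa$. By Theorem 3.1, $\int\Delta^2\to0$ if $(\overline h+\kappa)\Lambda\to0$ and $n\underline h\to\infty$. By Theorem 4.2(iii), the condition $\kappa\to0$ alone is not enough.

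4) A small variation is necessary only for a guarantee over all selectors. A rough nonrandom bandwidth function causes no selection effect. Also, we make no claim about the control of the bias, which must come from smoothness assumptions as it does for nonrandom bandwidths.

## 6. Appendix

### 6.1. Assumptions

Throughout, $K\ge2$ is a constant and $\mathcal X\subset[0,1]$ is a compact interval of positive length.

1) General assumptions $(A_G)$
   - The errors are independent with $E\varepsilon_i=0$, $v_i=E\varepsilon_i^2\ge1/K$ and $E|\varepsilon_i|^3\le K$.
   - Every interval of length $t\ge1/n$ contains at most $Knt$ design points.

2) Assumptions on the weights $(A_W)$, for $x\in\mathcal X$ and $h\in[\underline h,\overline h]$
   - $W_i(x,h)=0$ unless $|x_i-x|<Kh$, and $|W_i(x,h)|\le K/(nh)$.
   - $W_i$ is Lipschitz in $(x,h)$. Its partial derivatives, where they exist, are bounded by $K/(nh^2)$.
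   - $\sum_iW_i(x,h)=1$ and $|\sum_iW_i(x,h)(x_i-x)|\le K(h/n)^{1/2}$.

3) Assumptions for studentization $(A_S)$
   - $E\varepsilon_i^4\le K$, and $m$ has Lipschitz constant at most $K$.
   - The normal quantile satisfies $2/K\le u\le K/2$.

Suppose that the design spacings are of exact order $1/n$ and that all windows lie inside $[0,1]$. The Gasser–Müller weights are $W_i(x,h)=\int_{z_{i-1}}^{z_i}h^{-1}w((z-x)/h)\,dz$, where the $z_i$ are the midpoints between neighboring design points. They satisfy $(A_W)$ for every compactly supported Lipschitz kernel with $\int w=1$ and $\int zw(z)\,dz=0$, the first moment of the weights being $O(1/n)$. The bias-corrected weights $W_i(x,h)+\widetilde W_i(x,h)-\sum_kW_k(x,h)\widetilde W_i(x_k,h)$ of [15], formed from two such kernels, inherit all three properties.

Write $Z(x,h)=\sum_ia_i(x,h)\varepsilon_i$. Under $(A_G)$ and $(A_W)$ the number of nonzero weights lies between $cnh$ and $Cnh$. Since the weights sum to one, the Cauchy–Schwarz inequality gives the lower bound in

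$$(6.1)\qquad \frac c{nh}\le V(x,h)\le\frac C{nh},\qquad |a_i|+h|\partial_xa_i|+h|\partial_ha_i|\le C(nh)^{-1/2}.$$

The other bounds follow directly from $(A_W)$, those for the derivatives almost everywhere in the respective variable.

### 6.2. Some technical lemmas

**Lemma 6.1.** *Assume $(A_G)$ and $(A_W)$. Let $x,y\in\mathcal X$ and $h,h'\in[H/e,eH]\cap[\underline h,\overline h]$, and put $N=nH$.*

(i) $|P(Z(x,h)\in B)-\Phi(B)|\le CN^{-1/2}$ *for all $B\in\mathcal B$.*

(ii) *If $h\le h'$, then $E\sup_{h\le t\le h'}|Z(x,t)-Z(x,h)|^3\le C\log^3(h'/h)$.*

(iii) *Let $\rho=|x-y|/H\in(0,2eK]$ and $\eta\ge N^{-1/2}$. For all $z,z'\in\mathbb R$,*

$$P\big(|Z(x,h)-z|\le\eta,\ |Z(y,h')-z'|\le\eta\big)\le C\eta^{11/6}\rho^{-5/6}.$$

*Proof.* Part (i) is the Berry–Esseen theorem combined with (6.1).

The supremum in (ii) is at most $\int_h^{h'}|\partial_tZ(x,t)|\,dt$. The moment inequality of Whittle (1960) [21] gives $\|\sum c_i\varepsilon_i\|_3\le C(\sum c_i^2)^{1/2}$. Hence $\|\partial_tZ(x,t)\|_3\le C/t$, and Minkowski's inequality proves (ii).

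By (i), the probability in (iii) is at most $C\eta$. This settles the case $\rho\le C_1\eta$, for any fixed $C_1$. Now let $\rho>C_1\eta$. For real $\theta,\theta'$ put

$$c_i=\theta W_i(x,h)+\theta'W_i(y,h'),\qquad S=\Big(N\sum_ic_i^2\Big)^{1/2}.$$

At most $CN$ of the $c_i$ are nonzero, and for these $|x_i-x|\le CH$. Apply the Cauchy–Schwarz inequality to $\sum c_i$ and to $\sum c_i(x_i-x)/H$. By $(A_W)$ we obtain

$$|\theta+\theta'|\le CS,\qquad\rho|\theta'|\le CS+C(|\theta|+|\theta'|)N^{-1/2}.$$

If $C_1$ is large, these inequalities imply $S\ge c\rho(|\theta|+|\theta'|)$. By (6.1), the smaller eigenvalue of the covariance matrix $\Gamma$ of $X=(Z(x,h),Z(y,h'))$ is then at least $c\rho^2$. The larger one is at least one, so $\det\Gamma\ge c\rho^2$.

Let $\chi$ be the characteristic function of $X$. The concentration inequality of Esseen (1966) [4] says that, for $T>0$, every square of side $2/T$ with sides parallel to the axes has probability at most $CT^{-2}\int_{[-T,T]^2}|\chi|$. By $(A_G)$ and Taylor's formula, $|E\exp(\mathrm i\theta\varepsilon_i)|\le\exp(-v_i\theta^2/4)$ for $|\theta|\le c$. Take $T=c'/\eta$ with $c'\le1$ small. Then (6.1) gives $|\chi(t)|\le\exp(-t'\Gamma t/4)$ on $[-T,T]^2$. The probability in (iii) is therefore at most

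$$C\eta^2(\det\Gamma)^{-1/2}\le C\eta^2/\rho\le C\eta^{11/6}\rho^{-5/6}.\qquad\square$$

The next lemma records two known facts. The second is the bracketing inequality that goes back to Ossiander (1987) [17].

**Lemma 6.2.** (i) *For $q\ge1$, $\epsilon>0$ and every probability measure on $\mathbb R$, the nondecreasing functions $\mathbb R\to[0,1]$ can be covered by at most $\exp(C_q/\epsilon)$ brackets of $L_q$-size $\epsilon$.*

(ii) *Let $X_1,\dots,X_L$ be independent, and let $g_{k,\theta}$ be measurable functions with $0\le g_{k,\theta}\le s_k$. Suppose that the vectors $(g_{k,\theta})_{k\le L}$ can be covered by $\mathcal N(t)$ brackets $[g_k^-,g_k^+]_{k\le L}$ with $\sum_kE(g_k^+-g_k^-)^2(X_k)\le t^2$. Then, with $S^2=\sum_ks_k^2$,*

$$E\sup_\theta\Big|\sum_k\big(g_{k,\theta}(X_k)-Eg_{k,\theta}(X_k)\big)\Big|\le C\int_0^S\sqrt{1+\log\mathcal N(t)}\,dt .$$

*Proof.* Part (i) is Theorem 2.7.5 in van der Vaart and Wellner (1996) [19]. Their Theorem 2.14.2 bounds the expected supremum of the empirical process of an i.i.d. sample by a constant times the integral of $\sqrt{1+\log N_{[\,]}}$ up to the $L_2$-norm of the envelope. Here $N_{[\,]}$ is the $L_2$-bracketing number.

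To reduce (ii) to this case, draw $L$ indices uniformly with replacement from $\{1,\dots,L\}$, and for each draw take a fresh copy of the corresponding $X_k$. The centered functions $g_{k,\theta}-Eg_{k,\theta}$ have the envelope $s_k$ and the brackets $[g_k^--Eg_k^+,\,g_k^+-Eg_k^-]$. So the asserted bound holds for the resampled sum.

By Jensen's inequality, deleting the repeated draws does not increase the expected supremum. Neither does averaging over the set of drawn indices. Each index is drawn with the same probability, which is at least $1-1/e$, and (ii) follows. □

Now let $s$ and $B_x$ be as in Proposition 3.1, and write $\sigma(Q)=\int_Qs^2$. Let $H$ be such that $[H/e,eH]$ meets $[\underline h,\overline h]$. With $\eta_0=(nH)^{-1/2}$ we replace the indicator by

$$F_H(x,h)=\big(1-\operatorname{dist}(Z(x,h),B_x)/\eta_0\big)_+,\qquad\overline F_H(x,h)=F_H(x,h)-EF_H(x,h).$$

For $h\in[H/e,eH]\cap[\underline h,\overline h]$, Lemma 6.1(i) gives

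$$(6.2)\qquad 1\{Z(x,h)\in B_x\}-\Phi(B_x)\le\overline F_H(x,h)+C(nh)^{-1/2}.$$

For an interval $Q\subset\mathcal X$, let $\mathcal H$ be the class of functions $h:Q\to[H/e,eH]\cap[\underline h,\overline h]$ with $\operatorname{var}(\log h)\le1$. Put

$$M_H(Q)=\sup_{h\in\mathcal H}\Big|\int_Qs(x)\overline F_H(x,h(x))\,dx\Big| .$$

This is a Lipschitz function of the errors, and hence measurable.

**Lemma 6.3.** *Assume $(A_G)$ and $(A_W)$, and let $v=H\sigma(Q)>0$. Then $P(M_H(Q)>t)\le C\exp(-ct^2/v)$ for all $t>0$.*

*Proof.* Cut $Q$ into consecutive intervals $A_k$ of length $2eKH$, the last one possibly shorter, and put

$$g_{k,h}=\int_{A_k}s(x)F_H(x,h(x))\,dx,\qquad s_k=\int_{A_k}s .$$

Then $0\le g_{k,h}\le s_k$ and $\sum s_k^2\le Cv$. The terms with even $k$ depend on disjoint groups of errors, and so do the terms with odd $k$. Let $M'$ be the supremum over $\mathcal H$ of the absolute centered sum over one parity. Changing the $k$-th group changes $M'$ by at most $s_k$. The inequality of McDiarmid (1989) [12] gives

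$$P(M'>EM'+t)\le\exp\Big(-2t^2\big/\textstyle\sum_ks_k^2\Big).$$

It remains to prove $EM'\le C\sqrt v$.

Let $h_-\le h_+$ be measurable functions on $Q$ with values in $[H/e,eH]\cap[\underline h,\overline h]$. Put

$$\delta(x)=\log\frac{h_+(x)}{h_-(x)}\le2,\qquad\eta_x=\delta(x)^{3/5},\qquad\overline\eta_x=\max(\eta_x,\eta_0).$$

Let $\Omega(x)$ be the oscillation of $F_H(x,\cdot)$ over $[h_-(x),h_+(x)]$. Let $G_x$ be the event that $|Z(x,t)-Z(x,h_-(x))|>\eta_x$ for some $t$ in this interval. By Lemma 6.1(ii) and Markov's inequality, $P(G_x)\le C\delta(x)^{6/5}$.

As a function of $Z$, the quantity $F_H$ takes values in $[0,1]$ and has Lipschitz constant $1/\eta_0$. It is locally constant at distances greater than $\eta_0$ from the boundary $\partial B_x$. Therefore $\Omega(x)\le1_{G_x}+\Omega'(x)$, where

$$\Omega'(x)=2\,\frac{\eta_x}{\overline\eta_x}\;1\big\{\operatorname{dist}\big(Z(x,h_-(x)),\partial B_x\big)\le2\overline\eta_x\big\}.$$

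Take distinct $x,y$ in the same $A_k$, labelled so that $\delta(x)\ge\delta(y)$, and let $\rho=|x-y|/H$. Then $\overline\eta_y\le\overline\eta_x$ and $\eta_y/\overline\eta_y\le\eta_x/\overline\eta_x$. Each boundary has at most two points, so Lemma 6.1(iii) yields

$$E\,\Omega'(x)\Omega'(y)\le C(\eta_x/\overline\eta_x)^2\,\overline\eta_x^{\,11/6}\rho^{-5/6}\le C\delta(x)^{11/10}\rho^{-5/6}.$$

The same bound holds for $P(G_x\cap G_y)$, because $\rho$ and $\delta$ are bounded. Consequently

$$(6.3)\qquad\sum_kE\Big(\int_{A_k}s\,\Omega\Big)^2\le C\int_Q\delta^{11/10}\,d\nu ,$$

where $\nu$ has the density $s(x)\int_{A_k}s(y)(H/|x-y|)^{5/6}dy$ for $x\in A_k$. From $2s(x)s(y)\le s(x)^2+s(y)^2$ we get $\nu(Q)\le Cv$.

For $h\in\mathcal H$, the function $\log(h/H)$ is a difference of two nondecreasing functions bounded by two. Apply Lemma 6.2(i) with $q=11/10$ and the measure $\nu/\nu(Q)$, and truncate the brackets to the admissible range. This covers $\mathcal H$ by $\exp(C/\epsilon)$ brackets $[h_-,h_+]$ with $\int\delta^{11/10}d\nu\le\epsilon^{11/10}\nu(Q)$.

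Taking the infimum and supremum of $F_H(x,\cdot)$ over $[h_-(x),h_+(x)]$ under the integral gives brackets for $(g_{k,h})_k$. By (6.3) their size is at most $C\sqrt v\,\epsilon^{11/20}$. Thus $\log\mathcal N(t\sqrt v)\le Ct^{-20/11}$, and Lemma 6.2(ii) gives

$$EM'\le C\sqrt v\int_0^C\big(1+t^{-10/11}\big)\,dt\le C\sqrt v.\qquad\square$$

The last lemma serves for the lower bounds. Here $u$ and $\pi$ are as in Subsection 4.2.

**Lemma 6.4.** *Assume $(A_G)$ and $(A_W)$. Let $h\in[\underline h,\overline h]$, let $Q\subset\mathcal X$ be an interval of length $\lambda h$, and put $S(Q,h)=|Q|^{-1}\int_Q1\{|Z(x,h)|\le u\}\,dx$.*

(i) $E|S(Q,h)-\pi|\le C\lambda^{-1/2}+C(nh)^{-1/2}$.

(ii) *There are constants $\lambda_0$, $N_0$ and $p\in(0,1/2]$ with the following property. If $\lambda\ge\lambda_0$ and $nh\ge N_0$, there is an event $D(Q,h)$ of probability at least $p$, determined by the errors with $x_i$ in the interior of $Q$, on which*

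$$S(Q,h)\le\pi-c\lambda^{-1/2}+C(nh)^{-1/2}.$$

(iii) *Let $\epsilon\in(0,1)$ and $\lambda=2K/\epsilon$. There are $N_0$ and $p\in(0,1/2]$, depending also on $\epsilon$, such that for $nh\ge N_0$ there is an event of the same kind on which $S(Q,h)\le2\epsilon$.*

*Proof.* The indicators at $x$ and $y$ are independent if $|x-y|\ge2Kh$. Hence $\operatorname{Var}S(Q,h)\le C/\lambda$, and (i) follows from Lemma 6.1(i).

Let $Q^\circ$ be $Q$ with a piece of length $Kh$ removed at each end, and put $U=\int_{Q^\circ}1\{|Z(x,h)|\le u\}\,dx$. This variable depends only on the errors in the interior of $Q$.

We use the following form of the central limit theorem. For two standardized linear forms in the errors, the probabilities of rectangles differ from those under the normal law with the same covariance by $o(1)$, uniformly as the largest coefficient tends to zero. This follows from Lyapunov's theorem along subsequences on which the correlation converges, since the limit law has continuous marginals.

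(ii) For a standard normal pair with correlation $\varrho$, the covariance of the two indicators of $[-u,u]$ is $\sum_{l\ge1}d_{2l}^2\varrho^{2l}$. Here $d_l$ are the coefficients of the indicator in the orthonormal Hermite basis. With $\phi$ the normal density, $d_2=-\sqrt2\,u\phi(u)$, so the covariance is at least $c\varrho^2$.

By (6.1), the correlation of $Z(x,h)$ and $Z(y,h)$ is at least $1/2$ for $|x-y|\le ch$. Integrating over $|x-y|<2Kh$, we obtain $\operatorname{Var}U\ge c\lambda h^2$ when $\lambda_0$ and $N_0$ are large.

Splitting $Q^\circ$ into even and odd blocks of length $2Kh$ writes $U-EU$ as two sums, each of at most $C\lambda$ independent centered terms bounded by $Ch$. Hence $E(U-EU)^4\le C\lambda^2h^4$. Hölder's inequality now gives $E(EU-U)_+=\frac12E|U-EU|\ge c\sqrt\lambda\,h$. By the Paley–Zygmund inequality, the event

$$D(Q,h)=\{U\le EU-c\sqrt\lambda\,h\}$$

has probability bounded away from zero for a suitable $c$. On this event,

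$$S(Q,h)\le\pi+C(nh)^{-1/2}-c\lambda^{-1/2}+2K/\lambda .$$

The last term is absorbed by enlarging $\lambda_0$.

(iii) Let $T$ be the standardized sum of $\varepsilon_i/v_i$ over the design points in the interior of $Q$. For $x\in Q^\circ$, the covariance of the unstandardized sum with $\sum W_i(x,h)\varepsilon_i$ equals $\sum W_i(x,h)=1$. By (6.1), the correlation of $T$ and $Z(x,h)$ is therefore at least $c\lambda^{-1/2}$.

Choose $t$ so large that $P(|Z|\le u\mid T>t)\le\epsilon/4$ for every standard normal pair $(Z,T)$ with such a correlation. For large $nh$, the actual conditional probability is at most $\epsilon/2$ for all $x\in Q^\circ$, and $P(T>t)\ge\frac12\Phi((t,\infty))$. Markov's inequality gives $P(U\le\epsilon|Q|\mid T>t)\ge1/2$. Since $|Q\setminus Q^\circ|=\epsilon|Q|$, we can take $D(Q,h)=\{U\le\epsilon|Q|\}$. □

### 6.3. Proofs

*Proof of Proposition 3.1.* We first define $R$, without reference to any bandwidth function. Let $H_j=h_*e^j$, for those integers $j$ for which $[H_j/e,eH_j]$ meets $[\underline h,\overline h]$. With a large constant $A$ put

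$$\mu_j=A\psi(H_j)=AH_j\log(e+|j|).$$

Let $\Sigma(x)=\sigma(\mathcal X\cap(-\infty,x])$. For $l\ge0$, a *cell of type* $(j,l)$ is the preimage under $\Sigma$ of an open interval $(i2^{-l}\mu_j,(i+1)2^{-l}\mu_j)$ contained in $[0,\sigma(\mathcal X)]$, where $i$ is an integer. Such a cell $Q$ is an interval with $\sigma(Q)=2^{-l}\mu_j$. Define

$$\tau_{jl}=\tfrac14\,2^{-l/4}\mu_j,\qquad R=\sum_{j,l}\ \sum_{Q\text{ of type }(j,l)}\big(M_{H_j}(Q)-\tau_{jl}\big)_+ .$$

Integrating the tail bound of Lemma 6.3, with $v=H_j\sigma(Q)$, gives

$$E\big(M_{H_j}(Q)-\tau_{jl}\big)_+\le C\frac v{\tau_{jl}}\exp\Big(-\frac{c\tau_{jl}^2}v\Big)\le\frac CA\,\sigma(Q)\,2^{l/4}(e+|j|)^{-cA2^{l/2}}.$$

Cells of the same type are disjoint. We can therefore fix $A$, depending only on $K$, such that $ER\le\sigma(\mathcal X)/4$.

Now let $h$ be a bandwidth function and $g=\psi\circ h$. Starting from the left endpoint $t_0$ of $\mathcal X$, define

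$$t_{k+1}=\sup\{t\in\mathcal X,\ t\ge t_k:\operatorname{var}(g;[t_k,t])\le g(t_k)/8\}$$

until the right endpoint is reached. Since $g$ is right-continuous, so is its variation function. Hence $t_{k+1}>t_k$, and $\operatorname{var}(g;[t_k,t_{k+1}])\ge g(t_k)/8$ except possibly in the last step. As $g$ is bounded away from zero, there are finitely many steps, and

$$(6.4)\qquad\sum_kg(t_k)\le8\|g\|_{BV}.$$

On $I_k=[t_k,t_{k+1})$ we have $\operatorname{var}(\log g)\le1/7$, and thus $\operatorname{var}(\log h)\le2/7$. Let $j=j(k)$ be an integer nearest to $\log(h(t_k)/h_*)$. Then $h\in[H_j/e,eH_j]$ on $I_k$, and $\mu_j\le Cg(t_k)$.

Decompose $(\Sigma(t_k),\Sigma(t_{k+1}))$ into its maximal subintervals of the form $(i2^{-l}\mu_j,(i+1)2^{-l}\mu_j)$ with $l\ge0$. There are at most $\sigma(I_k)/\mu_j$ of them with $l=0$, and at most two for each $l\ge1$. The corresponding cells lie in $I_k$, and $s$ vanishes almost everywhere on the rest of $I_k$. Summing over these cells, we obtain

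$$\int_{I_k}s(x)\overline F_{H_j}(x,h(x))\,dx\le\sum_QM_{H_j}(Q)\le\frac{\sigma(I_k)}4+C\mu_j+\sum_Q\big(M_{H_j}(Q)-\tau_{jl}\big)_+ ,$$

where $(j,l)$ is the type of $Q$. The $I_k$ are disjoint, so no cell is used twice. By (6.2) and (6.4), the left-hand side of the proposition is at most

$$\frac14\int s^2+C\|\psi\circ h\|_{BV}+R+C\int\frac{s(x)}{\sqrt{nh(x)}}\,dx .$$

The last term is at most $\frac14\int s^2+C\int(nh(x))^{-1}dx$, which completes the proof. □

*Proof of Lemma 4.1.* The ratio $(\widehat V/V)^{1/2}$ is the Euclidean norm of the vector with entries $a_i\big(\varepsilon_i+m(x_i)-\widehat m_h(x)\big)$. Whenever $a_i\ne0$,

$$|m(x_i)-\widehat m_h(x)|\le C\overline h+C(nh)^{-1/2}|Z(x,h)| .$$

Since $\sum a_i^2v_i=1$ and $|\sqrt t-1|\le|t-1|$ for $t\ge0$, the triangle inequality gives $|(\widehat V/V)^{1/2}-1|\le C\overline h+C\,\Xi(h)$, where

$$\Xi(h)=\Big|\sum_ia_i(x,h)^2(\varepsilon_i^2-v_i)\Big|+(nh)^{-1/2}|Z(x,h)| .$$

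On $[H,eH]\cap[\underline h,\overline h]$, bound each of the two sums by its absolute value at the left endpoint plus the integral of its absolute derivative. By (6.1) and $(A_S)$, the supremum of $\Xi$ over this range has $L_2$-norm at most $C(nH)^{-1/2}$. Summation over $H=e^j\underline h$, $j\ge0$, gives $\|\sup_h\Xi(h)\|_2\le C(n\underline h)^{-1/2}$. Chebyshev's inequality at the level $(n\underline h)^{-1/3}$ proves the lemma. □

*Proof of Theorem 4.2.* For (i), let $\widehat h=\overline h$ on the event $D(Q,\overline h)$ of Lemma 6.4(ii), and $\widehat h=\underline h$ otherwise. Parts (i) and (ii) of that lemma give

$$\Pi(\widehat h,Q)-\pi\le-cp\,(\overline h/|Q|)^{1/2}+C(\underline h/|Q|)^{1/2}+C(n\underline h)^{-1/2}.$$

The second term is absorbed by the first if $C_0$ is large.

Parts (ii) and (iii) rest on a common construction. As in the classical proof of the law of the iterated logarithm, it uses independent trials on geometrically decreasing scales. For (ii), take $p$ and the events $D$ from Lemma 6.4(ii). For (iii), fix $\epsilon\in(0,1)$ and take them from Lemma 6.4(iii); constants may then depend on $\epsilon$. Put

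$$k=\Big\lfloor\frac{\Lambda}{2\log(1/p)}\Big\rfloor,\qquad\lambda=\begin{cases}\max\{\lambda_0,\,5/(k\kappa)\}&\text{in (ii)},\\[2pt]2K/\epsilon&\text{in (iii)}.\end{cases}$$

We may assume that $\Lambda$ and $k$ are large. In (ii) this is achieved by the choice of $C_0$, and in (iii) we have $\Lambda\to\infty$.

Divide $\mathcal X$ into $k^j$ equal half-open intervals, the last one closed, and call them generation $j$. Each has $k$ children in generation $j+1$. Let $h_j=|\mathcal X|k^{-j-1}/\lambda$, so that these children have length $\lambda h_j$. In both cases $h_0\ge c\overline h/k$. The indices $j\ge0$ with $h_j\in[\underline h,\overline h]$ therefore form a set $\{j_1,\dots,j_2\}$ with

$$J=j_2-j_1\ge\frac{e^\Lambda-e-\log(k/c)}{\log k}-2\ge e^{2\Lambda/3}.$$

Since $p^k\ge e^{-\Lambda/2}$, it follows that $Jp^k\ge e^{\Lambda/6}$.

For $j_1\le j<j_2$, call a child $Q$ of an interval of generation $j$ *deficient* if $D(Q,h_j)$ occurs. Call the parent *marked* if at least $k-1$ of its children are deficient. In every maximal marked interval, of generation $j$ say, set $\widehat h=h_j$ on the deficient children. Let $\mathcal D$ be the union of these children, and set $\widehat h=h_{j_2}$ outside $\mathcal D$.

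A maximal marked interval has length $\lambda kh_j$ and carries at most two plateaus of height $h_j$. It contributes at most $4h_j$ to the variation. These intervals are disjoint and $h_0\le1/(\lambda k)$, so

$$(6.5)\qquad\|\widehat h\|_{BV}\le\frac5{\lambda k}\le\kappa .$$

In case (iii) the last inequality holds for large $n$, because $k\kappa\to\infty$.

Fix $x\in\mathcal X$. For $j_1\le j<j_2$, consider the interval of generation $j$ that contains $x$. Let $E_j$ be the event that its $k-1$ children not containing $x$ are all deficient. The children involved are pairwise disjoint, also for different $j$. Hence the $E_j$ are independent, and each has probability at least $p^k$. Thus $x$ lies in a marked interval with probability at least $1-\exp(-Jp^k)$, and

$$(6.6)\qquad E|\mathcal D|\ge(1-1/k)\big(1-\exp(-e^{\Lambda/6})\big)|\mathcal X| .$$

To prove (ii), use Lemma 6.4(ii) on $\mathcal D$. The complement of $\mathcal D$ is a union of intervals of generation $j_2$, each of length $\lambda kh_{j_2}$. We bound its contribution by summing $|Q|\,E|S(Q,h_{j_2})-\pi|$ over all intervals of that generation. With Lemma 6.4(i) and (6.6) this gives

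$$\Pi(\widehat h,\mathcal X)-\pi\le-c\lambda^{-1/2}+C(\lambda k)^{-1/2}+C(n\underline h)^{-1/2}.$$

For large $k$ the second term is absorbed by the first. Since $\lambda^{-1/2}\ge c\min\{1,(\kappa\Lambda)^{1/2}\}$, assertion (ii) follows.

To prove (iii), note that Lemma 6.4(iii) and (6.6) give $\Pi(\widehat h,\mathcal X)\le2\epsilon+o(1)$. On each plateau $P$ of height $h_j$, replace $\widehat h$ by

$$\min\big\{h_j,\ h_{j_2}+\kappa\operatorname{dist}(x,\mathbb R\setminus P)\big\}.$$

The new selector has Lipschitz constant at most $\kappa$ and still satisfies (6.5). It differs from the old one on a set of measure at most $4/(\lambda k\kappa)$, which tends to zero. Since $\epsilon$ was arbitrary, the infimum of $\Pi(\widehat h,\mathcal X)$ over the selectors in (iii) tends to zero. □

## References

1. Armstrong, T. B. and Kolesár, M. (2018). A simple adjustment for bandwidth snooping. *Rev. Econom. Stud.* **85**, 732–765.
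2. Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* **28**, 2998–3022.
3. Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33**, 1380–1403.
4. Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* **5**, 210–216.
5. Fan, J. and Gijbels, I. (1995). Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation. *J. Roy. Statist. Soc. Ser. B* **57**, 371–394.
6. Härdle, W. and Bowman, A. (1988). Bootstrapping in nonparametric regression: Local adaptive smoothing and confidence bands. *J. Amer. Statist. Assoc.* **83**, 102–110.
7. Hall, P. (1992). On bootstrap confidence intervals in nonparametric regression. *Ann. Statist.* **20**, 695–711.
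8. Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. *Ann. Statist.* **41**, 1892–1921.
9. Imai, S. and Nishiyama, Y. (2022). Higher-order asymptotic properties of kernel density estimator with global plug-in and its accompanying pilot bandwidth. arXiv:2210.01411.
10. Lepski, O. (2016). Upper functions for $L_p$-norms of Gaussian random fields. *Bernoulli* **22**, 732–773.
11. Li, D. and Li, Q. (2010). Nonparametric/semiparametric estimation and testing of econometric models with data dependent smoothing parameters. *Econometric Theory* **26**, 1607–1637.
12. McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge University Press.
13. Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* **49**, 2313–2335.
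14. Müller, H. G. and Stadtmüller, U. (1987). Variable bandwidth kernel estimators of regression curves. *Ann. Statist.* **15**, 182–201.
15. Neumann, M. H. (1993). Automatic bandwidth choice and confidence intervals in nonparametric regression. Preprint No. 61, Institut für Angewandte Analysis und Stochastik, Berlin. Published in *Ann. Statist.* **23** (1995), 1937–1959.
16. Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* **83**, 1134–1143.
17. Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15**, 897–919.
18. Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* **66**, 302–323.
19. van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
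20. Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. Ser. B* **45**, 133–150.
21. Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5**, 302–305.
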